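# Sharp limits for change point detection from mean absolute differences of distances in Gaussian and scale mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The change point method of Drikvandi and Modarres (2025) sees $n$ observations in $\mathbb R^p$ only through their matrix of mean absolute differences of distances (MADD). We determine how much this matrix retains about a mean shift $\delta$ with small entries. Suppose that the noise is spherical Gaussian with a random variance of spread $\sigma$, the distance is $L_1$ or $L_2$, and $\sigma^2p/\log p\gg n^4$. Then no test based on the matrix has non-trivial power when $\|\delta\|_2^2\ll\sigma p/n^2$, although the underlying distances locate an interior change exactly once $\|\delta\|_2^2\gg\sqrt{p\log p}$. For $n\to\infty$ and segments of comparable length, we find the exact limiting risk on the boundary and a test that attains it. For Gaussian data of effective dimension much larger than $\log n$, with the Euclidean distance, we also find the sharp exact recovery threshold of their estimator, which essentially applies MADD twice. Applying it a fixed number $k$ of times lowers the threshold by a factor of order $k$ if the shorter segment holds more than a fraction $(2-\sqrt2)/4$ of the sample, and only by a bounded factor otherwise.

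**Keywords:** *Difference distance matrix; Dissimilarity measure; Exact recovery; HDLSS data; Lower bound.*

## 1. Introduction

When a short data sequence has very many variables, it is attractive to replace it by an $n\times n$ table of dissimilarities and to look for a change there. Ordinary distances concentrate in such high dimension, low sample size (HDLSS) data (Hall et al., 2005). A popular remedy is to compare two observations through their distances to all the others. This gives the mean absolute difference of distances (MADD) of Pal et al. (2016).

Drikvandi and Modarres (2025) use this dissimilarity to find non-sparse changes, which affect many variables by a small amount each. Their change point estimate and their permutation test are functions of the MADD matrix. For a mean shift $\delta$ and the Euclidean distance, their consistency theory needs $\|\delta\|_2^2$ to be of order $p$. With the full data and standard Gaussian noise, a change away from the ends is detectable when $\|\delta\|_2^2$ is of order $\sqrt p/n$, up to an iterated logarithm (Liu et al., 2021). We ask how much of this gap can be closed while keeping the MADD matrix.

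MADD has also been used for clustering (Sarkar and Ghosh, 2020), two-sample testing (Sarkar et al., 2020) and clustering-based change point detection (Dawn et al., 2025). These papers give sufficient conditions for consistency, under which the separation of the populations dominates the fluctuations of the distances. Zhu and Shao (2021) and Yan and Zhang (2023) prove that particular distance and kernel statistics lose power when low-order moments agree. Ray Choudhury and Xie (2026) avoid moment conditions in HDLSS change point problems by comparing observations coordinatewise. We know of no earlier lower bound that isolates the information lost by the MADD transformation, and no sharp threshold for the difference distance estimator.

Our contributions are as follows.

i) We prove a lower bound for **every** procedure based on the MADD matrix, in a Gaussian scale mixture model with $\sigma^2p/\log p\gg n^4$. When $n\to\infty$ and the segments have comparable lengths, the bound is attained, including its constant.

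ii) For fixed $n$, we deduce that under the assumptions of Drikvandi and Modarres (2025) the order $p$ for $\|\delta\|_2^2$ cannot be replaced by any smaller order. This holds for each of their three distance functions, whatever is done with the resulting MADD matrix.

iii) For Gaussian data and the Euclidean distance, we obtain the sharp exact recovery threshold of their estimator as $n\to\infty$.

iv) In the same model we determine how much any fixed number of further MADD steps can gain. The answer changes abruptly when the shorter segment holds about 14.6% of the sample.

Several ingredients are known. Unequal noise levels add row and column effects to squared distances (El Karoui, 2010; Landa et al., 2021), and cross products avoid such terms (Chen and Qin, 2010). Poisson limits for close pairs go back to Silverman and Brown (1978), and limit shapes of samples are studied by Davis et al. (1988). The idea of iterating a similarity matrix appears, for correlations, in Breiger et al. (1975).

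We write $\mathrm{TV}$ for total variation distance, so that $1-\mathrm{TV}(P_0,P_1)$ is the smallest sum of the two error probabilities for testing $P_0$ against $P_1$. The indicator function is $I(\cdot)$ and the operator norm is $\|\cdot\|_{\rm op}$. Positive constants $c,C$ may change from line to line and do not depend on $n,p,\tau,\delta,\sigma$.

## 2. Methodology

Let $X_1,\dots,X_n\in\mathbb R^p$, $n\ge3$, be independent with locations $\mu_i=\mu+\delta I(i\ge\tau)$. The two segments have lengths $n_-=\tau-1$ and $n_+=n-\tau+1$. We use one of the distance matrices

$$D_{il}=p^{-1/2}\|X_i-X_l\|_2\qquad\text{or}\qquad D_{il}=\sqrt{\pi/2}\;p^{-1}\|X_i-X_l\|_1. \tag{1}$$

The factor $\sqrt{\pi/2}$ is only a normalisation. The third option of Drikvandi and Modarres (2025), called univariate, compares the mean and standard deviation of the entries of two observations.

For a symmetric matrix $D$, its MADD matrix has zero diagonal and entries

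$$(\mathcal MD)_{ij}=\frac1{n-2}\sum_{l\ne i,j}|D_{il}-D_{jl}|,\qquad i\neq j.$$

Put $s_i=(n-2)^{-1}\sum_{l\ne i}D_{il}$. We say that rows $i$ and $j$ *cross* if the differences $D_{il}-D_{jl}$, $l\ne i,j$, include both a positive and a negative number. A *line metric* is a matrix of the form $(|x_i-x_j|)$ with real $x_i$. The following theorem relates these notions. All proofs are in Appendix A.

**Theorem 1.** *(a) If no two rows of $D$ cross, then $(\mathcal MD)_{ij}=|s_i-s_j|$ for all $i,j$.*

*(b) If $(\mathcal MD)_{ij}=|x_i-x_j|$ for all $i,j$, then for each $l$ there is a sign $\varepsilon_l\in\{-1,1\}$ such that $\varepsilon_l(D_{il}-D_{jl})\ge0$ whenever $i,j\ne l$ and $x_i\ge x_j$.*

Without a crossing, therefore, MADD reduces the $\binom n2$ distances to the differences of $n$ row sums.

For an illustration, let $\chi_{il}$ equal $1$ if $i$ and $l$ lie in different segments and $0$ otherwise. Take $n=4$, $\tau=3$, $y=(1,5,3,7)$ and $D_{il}=y_i+y_l+\chi_{il}$ for $i\ne l$. Then $(\mathcal MD)_{ij}=|y_i-y_j|$, exactly as if the change $\chi$ were absent.

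We use two procedures to assess this loss. The *line test* declares a change when $\mathcal MD$ is not a line metric. The *signed estimator* uses $D$ itself:

$$\check\tau=\mathop{\arg\max}_{3\le j\le n-1}\big\{D_{1j}^2-D_{1,j-1}^2-D_{nj}^2+D_{n,j-1}^2\big\}. \tag{2}$$

Neither has a tuning parameter.

## 3. Iterating the dissimilarity measure

With $d=\mathcal MD$, the estimator $\hat\tau$ of Drikvandi and Modarres (2025) maximises the column mean of the difference distance matrix,

$$\frac1n\sum_{i=1}^n|d_{ij}-d_{i,j-1}|=\frac{n-2}{n}(\mathcal M^2D)_{j-1,j}+\frac2n(\mathcal MD)_{j-1,j}. \tag{3}$$

Apart from the last term, it is thus the second member of the family

$$\hat\tau_k=\mathop{\arg\max}_{2\le j\le n}\,(\mathcal M^kD)_{j-1,j},\qquad k=1,2,\dots$$

Further steps are a natural way to try to improve the method. The ideal change pattern satisfies $\mathcal M\chi=\chi$, while $\mathcal MD\le D$ entrywise for every pseudometric $D$. One may hope that iteration keeps the signal and shrinks the noise.

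## 4. Asymptotic results

We first consider observations whose noise level varies at random.

**(C1)** $X_i=\mu_i+\sqrt{V_i}\,Z_i$ with $Z_i\sim N(0,I_p)$ and $V_i=1+\sigma Y_i$, where $0<\sigma\le1$ and all $Y_i,Z_i$ are independent. The $Y_i$ have a fixed density $f$ of bounded variation with compact support in $(-1,\infty)$.

**(C2)** $p\to\infty$, $\|\delta\|_\infty\to0$ and $n^2\zeta=o(\sigma)$, where $\zeta=\sqrt{(\log p)/p}$.

The quantities $n,\tau,\sigma$ may be fixed or may depend on $p$. Define

$$\eta=\frac{\|\delta\|_2^2}{p},\qquad \lambda=\frac{2n_-n_+\eta}{\sigma}\int f^2 .$$

Let $P_1$ be the law of $\mathcal MD$, and let $P_0$ be its law when $\delta=0$.

**Theorem 2.** *Assume (C1)–(C2) and use either distance in (1).*

*(a) If $\|\delta\|_2^2=o(\sigma p/n^2)$, then $\mathrm{TV}(P_0,P_1)\to0$, uniformly in $\tau$.*

*(b) Suppose that $n\to\infty$, $n_-/n$ has a limit in $(0,1)$, and $\lambda\to\lambda_0\in[0,\infty]$. Then*

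$$\mathrm{TV}(P_0,P_1)\to1-e^{-\lambda_0}.$$

*The line test has size tending to $0$ and power tending to $1-e^{-\lambda_0}$.*

The lower bound covers every function of $\mathcal MD$, including any number of iterations, permutation calibration and segmentation of that matrix. It holds even if $\tau$, $\delta$, $\sigma$ and $f$ are known.

The limit in (b) has a simple meaning. The change shows in $\mathcal MD$ when two observations from different segments happen to have noise variances within $\eta$ of each other. The number of such pairs is asymptotically Poisson with mean $\lambda_0$.

The next theorem shows that the information is present in $D$ before MADD is applied.

**Theorem 3.** *Assume (C1)–(C2), let $3\le\tau\le n-1$ and use either distance in (1). If $\|\delta\|_2^2/\sqrt{p\log p}\to\infty$, then $P(\check\tau=\tau)\to1$.*

Assumptions (A1)–(A3) of Drikvandi and Modarres (2025) require bounded fourth moments, convergence of $p^{-1}\mathrm{tr}\,\mathrm{Cov}(X_i)$ and of $p^{-1/2}\|EX_i-EX_l\|_2$, and $\sum_{j\ne j'}\mathrm{Cov}(X_{ij}^2,X_{ij'}^2)=o(p^2)$. Under these assumptions their signal condition cannot be weakened.

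**Corollary 1.** *Fix $n\ge5$, let $p\to\infty$ through even values, and let $\epsilon_p\to0$ be any positive sequence. There is a model satisfying (A1)–(A3), with uncorrelated variables whose means all change by $\pm\epsilon_p$, that has the following property. For each of the three distance functions, every estimator $\tilde\tau$ computed from $\mathcal MD$ satisfies*

$$\limsup_{p\to\infty}\ \min_{3\le\tau\le n-1}P_\tau(\tilde\tau=\tau)\le\frac1{n-3}.$$

*In the same model, $\check\tau$ with either distance in (1) is consistent if $p\epsilon_p^4/\log p\to\infty$.*

**Corollary 2.** *Fix $n$. Let $X_i=\mu_i+\sqrt{V_i}Z_i$ as in (C1), but allow the $V_i$ any fixed density on $(0,\infty)$. This includes spherical multivariate $t$ noise. If $p\to\infty$ and $\|\delta\|_\infty\to0$, then $\mathrm{TV}(P_0,P_1)\to0$ for either distance in (1).*

We now turn to the estimators of Section 3, for Gaussian data without random scales.

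**(G1)** $X_i=\mu_i+Z_i$ with independent $Z_i\sim N(0,\Sigma)$, and $D$ is Euclidean. Moreover $n\to\infty$ and $\|\Sigma\|_{\rm op}^2\log n=o(\mathrm{tr}\,\Sigma^2)$.

**(G2)** $\min(n_-,n_+)/n\to b\in(0,1/2]$, and

$$\frac{2\sqrt{\mathrm{tr}(\Sigma^2)\log n}}{\|\delta\|_2^2}\to\rho\in(0,\infty).$$

Thus $\rho$ is a noise-to-signal ratio. For the identity covariance and for a fixed stationary autoregressive covariance, the condition on $\Sigma$ is just $\log n=o(p)$. Put $a=1-b$. We say that an estimator *succeeds* if it equals $\tau$ with probability tending to $1$, and *fails* if this probability tends to $0$.

**Theorem 4.** *Assume (G1)–(G2). Put $\beta=\max(2a^2-1,0)$ and*

$$\rho_2=\min\Big\{1+2b^2,\ \frac{1+2ab}{\sqrt{1+\beta^2}},\ \frac1{\sqrt{(1-2ab)^2+\beta^2}}\Big\}.$$

*Both $\hat\tau$ and $\hat\tau_2$ succeed if $\rho<\rho_2$ and fail if $\rho>\rho_2$.*

For $b\ge1-1/\sqrt2$ the formula reduces to $\rho_2=1+2b^2$.

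**Theorem 5.** *Assume (G1)–(G2), with $k$ fixed as $n\to\infty$.*

*(a) The estimator $\hat\tau_k$ fails if $\rho>1+2ab(k-1)$. For $b=1/2$ and $k\ge2$ this is sharp: $\hat\tau_k$ succeeds if $\rho<(k+1)/2$.*

*(b) If $ab>1/8$, there is a constant $C_b$, depending only on $b$, such that $\hat\tau_k$ succeeds if $\rho\le2abk-C_b$.*

*(c) If $ab\le1/8$, put*

$$\rho_*=\tfrac12\big(3-4b-\sqrt{1-8ab}\,\big).$$

*When $\rho\ge\rho_*$, $\hat\tau_k$ fails for every $k$. When $\rho<\rho_*$, it succeeds for all sufficiently large $k$.*

The condition $ab>1/8$ means $b>(2-\sqrt2)/4\approx0.146$. Errors are caused by observations of unusually large or small norm. Above the critical fraction, iteration moves such observations to positions between the two groups, where they are harmless. At or below it, some observations of the long segment are drawn towards the short one. They then stay farther from their own group than the two groups are from each other.

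## 5. Numerical values

The table evaluates the formulas in Theorems 4 and 5; it is not a simulation. Each entry is the critical value of $\|\delta\|_2^2/\sqrt{\mathrm{tr}(\Sigma^2)\log n}$.

| $b$ | 0.05 | 0.10 | 0.14 | 0.15 | 0.30 | 0.40 | 0.50 |
|---|---|---|---|---|---|---|---|
| Original estimator $\hat\tau$ | 2.42 | 2.06 | 1.92 | 1.91 | 1.69 | 1.52 | 1.33 |
| Infimum over fixed $k$ | 1.99 | 1.93 | 1.78 | 0 | 0 | 0 | 0 |

For a central change, the critical value of $\hat\tau_k$ is $4/(k+1)$ for every $k\ge2$.

## 6. Concluding remarks

Taking absolute differences of distances can discard a change that the distances display clearly. Under (C1)–(C2), no later processing recovers a shift with $\|\delta\|_2^2\ll\sigma p/n^2$. To do better one must use more than the MADD matrix, for example the signed contrast (2).

The results have limits. Theorem 2 does not cover sample sizes beyond (C2), and its matching upper bound concerns detection, not localisation. The line test relies on exact equalities and serves to prove sharpness, so we do not propose it for data analysis. Theorems 4 and 5 concern the stated estimators only, and the case where $k$ grows with $n$ remains open.

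## Appendix A: Technical proofs

### Appendix A.1: Proof of Theorem 1

(a) If rows $i,j$ do not cross, the absolute value can be taken outside the sum. Since $D_{ij}=D_{ji}$, we have $\sum_{l\ne i,j}(D_{il}-D_{jl})=(n-2)(s_i-s_j)$.

(b) For distinct $i,j,h$, the quantity $(n-2)\{(\mathcal MD)_{ij}+(\mathcal MD)_{jh}-(\mathcal MD)_{ih}\}$ equals

$$\sum_{l\ne i,j,h}\big\{|D_{il}-D_{jl}|+|D_{jl}-D_{hl}|-|D_{il}-D_{hl}|\big\}+\big\{|D_{ij}-D_{ih}|+|D_{ih}-D_{jh}|-|D_{ij}-D_{jh}|\big\}.$$

Each bracket is nonnegative. If $x_j$ lies between $x_i$ and $x_h$, the total is zero, so $D_{jl}$ lies between $D_{il}$ and $D_{hl}$. Also, $x_i=x_j$ forces $D_{il}=D_{jl}$. For fixed $l$, the map $x_i\mapsto D_{il}$, $i\ne l$, is therefore well defined and preserves betweenness. Hence it is monotone. ∎

### Appendix A.2: Two lemmas for the scale mixture model

Assume (C1)–(C2). All $V_i$ lie in a fixed interval $J=[v_-,v_+]\subset(0,\infty)$. Put $J'=[v_-/2,2v_+]$. Let $\Phi_{il}(v,w)$ be the distance (1) between $\mu_i+\sqrt vZ_i$ and $\mu_l+\sqrt wZ_l$, so that $D_{il}=\Phi_{il}(V_i,V_l)$.

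Define $m_0(u)=\sqrt u$. In the Euclidean case let $m_1(u)=\sqrt{u+\eta}$. In the $L_1$ case let

$$m_1(u)=\frac{\sqrt{\pi/2}}{p}\sum_{j=1}^pE|\sqrt u\,\xi+\delta_j|,\qquad \xi\sim N(0,1).$$

In the latter case, Taylor expansion in $\delta_j$ gives $m_1(u)=\sqrt u+\eta/(2\sqrt u)+O(\eta\|\delta\|_\infty^2)$. Differentiation gives $m_1'(u)=(2p\sqrt u)^{-1}\sum_je^{-\delta_j^2/(2u)}$. So in both cases, uniformly on compact subsets of $(0,\infty)$,

$$m_1(u)^2=u+\eta+o(\eta),\qquad m_1'-m_0'=O(\eta),\qquad m_1''=O(1). \tag{A.1}$$

**Lemma 1.** *There is an event $\mathcal E$, depending only on the $Z_i$ and with $P(\mathcal E)\to1$, on which the following holds. For all $i\ne l$, the function $\Phi_{il}(v,w)-m_{\chi_{il}}(v+w)$ is bounded by $C\zeta$ and is $C\sqrt\zeta$-Lipschitz on $J'\times J'$.*

*Proof.* Write $\varphi(x,y)=\Phi_{il}(x^2,y^2)$ and $\varphi_0(x,y)=m_{\chi_{il}}(x^2+y^2)$. We work on a fixed compact square in $(0,\infty)^2$ whose interior contains all the required $(x,y)$.

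For fixed $(x,y)$, $\varphi$ is a $Cp^{-1/2}$-Lipschitz function of $(Z_i,Z_l)$. Gaussian concentration gives $P(|\varphi-E\varphi|>C\zeta)\le p^{-4}$ and $\mathrm{Var}\,\varphi\le C/p$. In the $L_1$ case $E\varphi=\varphi_0$. In the Euclidean case $E\varphi^2=\varphi_0^2$, so $E\varphi=\varphi_0+O(1/p)$.

With probability tending to one, $\max_i\|Z_i\|_2\le2\sqrt p$, and then $\varphi$ is $C$-Lipschitz in $(x,y)$. Take a union bound over a grid of mesh $p^{-1/2}$, which has $O(p)$ points, and over at most $n^2\le p$ pairs. This gives $\sup|\varphi-\varphi_0|\le C\zeta$ for all pairs.

The function $\varphi$ is convex, being a norm of an affine function. Its one-sided partial derivatives thus lie between its backward and forward difference quotients with step $\sqrt\zeta$. As $\varphi_0$ has bounded second derivatives, these quotients are within $C\sqrt\zeta$ of the corresponding derivative of $\varphi_0$. The Lipschitz bound follows. ∎

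The second lemma shows that the row sums are uninformative. Define $S^0:J'^n\to\mathbb R^n$ by

$$S^0_i(v)=\frac1{n-2}\sum_{l\ne i}\sqrt{v_i+v_l}.$$

This map does not depend on $\delta$ or $\tau$.

**Lemma 2.** *If $n^{3/2}\eta=o(\sigma)$, the total variation distance between the laws of $(s_1,\dots,s_n)$ and $S^0(V)$ tends to zero.*

*Proof.* Condition on a value of $(Z_i)$ in $\mathcal E$. Then $s=S(V)$, where $S_i(v)=(n-2)^{-1}\sum_{l\neq i}\Phi_{il}(v_i,v_l)$. By Lemma 1 and (A.1), on $J'^n$ the map $S-S^0$ has Euclidean norm at most $C\sqrt n(\eta+\zeta)$ and Euclidean Lipschitz constant at most $C(\eta+\sqrt\zeta)$.

The map $S^0$ is the gradient of $U(v)=\frac{2}{3(n-2)}\sum_{i<l}(v_i+v_l)^{3/2}$. The Hessian $H$ of $U$ satisfies

$$x^TH(v)x=\frac1{2(n-2)}\sum_{i<l}\frac{(x_i+x_l)^2}{\sqrt{v_i+v_l}}\ge c\|x\|_2^2,$$

because $\sum_{i<l}(x_i+x_l)^2=(n-2)\|x\|_2^2+(\sum_i x_i)^2$. Hence $\|S^0(v)-S^0(w)\|_2\ge c\|v-w\|_2$, and $S$ is injective for large $p$. Bounding row sums also gives $\|H(v)-H(w)\|_{\rm op}\le C\|v-w\|_\infty$.

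For $v\in J^n$, let $w=\Psi(v)$ minimise $U(w)-\langle S(v),w\rangle$ over $J'^n$. Strong convexity and the first-order condition give

$$c\|w-v\|_2^2\le\langle S^0(w)-S^0(v),w-v\rangle\le\langle S(v)-S^0(v),w-v\rangle .$$

Thus $\|\Psi(v)-v\|_2\le h$, where $h=C\sqrt n(\eta+\zeta)$. Our assumptions give $nh/\sigma\to0$ and $n\sqrt\zeta\to0$. In particular the minimiser is interior, so $S=S^0\circ\Psi$ on $J^n$.

It follows that $\Psi$ is injective and Lipschitz, and that $H(\Psi(v))\Psi'(v)=S'(v)$ almost everywhere. Therefore $\|\Psi'-I_n\|_{\rm op}\le C(h+\sqrt\zeta)=o(1/n)$, and $\det\Psi'=1+o(1)$ uniformly.

Let $g$ be the density of $V_1$ and put $g_h(x)=\inf_{|y-x|\le h}g(y)$. The difference $g(x)-g_h(x)$ is at most the variation of $g$ on $[x-h,x+h]$. The variation of $g$ on $\mathbb R$ is at most $C/\sigma$, so $\int g_h\ge1-Ch/\sigma$. By the change of variables formula for injective Lipschitz maps,

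$$1-\mathrm{TV}\{\Psi(V),V\}=\int_{J^n}\min\{g^{\otimes n}(v),\,g^{\otimes n}(\Psi(v))\det\Psi'(v)\}\,dv\ge(1-o(1))(1-Ch/\sigma)^n\to1.$$

The bound is uniform on $\mathcal E$. Applying $S^0$ and averaging over the $Z_i$ proves the lemma. ∎

### Appendix A.3: Proof of Theorem 2

*Crossings.* We work on $\mathcal E$. By Lemma 1 and (A.1), uniformly in $i\ne l$,

$$D_{il}^2=V_i+V_l+\chi_{il}\eta+o(\eta)+O(\zeta). \tag{A.2}$$

Suppose that $i,j$ are in the same segment and $|V_i-V_j|>C\zeta$. Since $m_0',m_1'\ge c$, Lemma 1 shows that every $D_{il}-D_{jl}$, $l\ne i,j$, has the strict sign of $V_i-V_j$. Also $P(|V_i-V_j|\le x)\le Cx/\sigma$. By (C2), with probability tending to one this sign property holds for all pairs within a segment.

If $i<\tau\le j$ and $l\ne i,j$, then (A.2) gives

$$D_{il}^2-D_{jl}^2=V_i-V_j+o(\eta)+O(\zeta)+\begin{cases}-\eta,&l<\tau,\\ +\eta,&l\ge\tau.\end{cases} \tag{A.3}$$

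Let $N(x)$ count the pairs $i<\tau\le j$ with $|V_i-V_j|\le x$. We conclude that

$$P(\text{some rows cross})\le P\{N(x_p)>0\}+o(1)$$

for a deterministic $x_p=\eta+o(\eta)+O(\zeta)$.

*Upper bound on total variation.* Let $\Pi$ be the law of $(|S_i^0(V)-S_j^0(V)|)_{i,j}$. If $n^{3/2}\eta=o(\sigma)$, Theorem 1(a) and Lemma 2 show that $\mathrm{TV}(P_1,\Pi)\le P\{N(x_p)>0\}+o(1)$. When $\delta=0$, no rows cross with probability tending to one. So $\mathrm{TV}(P_0,\Pi)\to0$, and the size of the line test tends to zero. Hence

$$\mathrm{TV}(P_0,P_1)\le P\{N(x_p)>0\}+o(1)\qquad\text{if } n^{3/2}\eta=o(\sigma). \tag{A.4}$$

Since $EN(x_p)\le Cn^2(\eta+\zeta)/\sigma$, part (a) follows. None of these bounds depends on $\tau$.

*Poisson limit.* Now take the setting of (b). We claim that

$$\frac{2n_-n_+x}{\sigma}\int f^2\to\ell<\infty\quad\text{implies}\quad P\{N(x)=0\}\to e^{-\ell}. \tag{A.5}$$

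The density of $Y_1-Y_2$ is continuous and equals $\int f^2$ at zero, so $EN(x)\to\ell$.

We use Theorem 1 of Arratia et al. (1989). If $N=\sum_\alpha I_\alpha$ and each indicator $I_\alpha$ is independent of the family of those outside a neighbourhood $B_\alpha\ni\alpha$, then

$$|P(N=0)-e^{-EN}|\le\sum_\alpha\sum_{\alpha'\in B_\alpha}EI_\alpha EI_{\alpha'}+\sum_\alpha\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}E(I_\alpha I_{\alpha'}).$$

Let $B_\alpha$ consist of the pairs that share an index with $\alpha$. There are $O(n^3)$ terms. Each is $O(x^2/\sigma^2)=O(n^{-4})$, as one sees by conditioning on the shared variable. This proves (A.5).

If $\lambda_0<\infty$, then $\eta=O(\sigma/n^2)$, so (A.4) and (A.5) give $\limsup\mathrm{TV}(P_0,P_1)\le1-e^{-\lambda_0}$. For $\lambda_0=\infty$ this bound is trivial.

*Power of the line test.* We may assume $\lambda_0>0$, so that $\zeta=o(\eta)$. Fix $0<\ell<\lambda_0$ and define $x$ by $2n_-n_+x\int f^2=\ell\sigma$. Then $\limsup x/\eta<1$.

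Suppose that $N(x)>0$, with $i<\tau\le j$ a pair that is counted. Choose $l<\tau\le l'$ outside $\{1,2,i,j\}$. By (A.3), $D_{il}-D_{jl}$ and $D_{il'}-D_{jl'}$ have opposite strict signs. Outside an event of vanishing probability, $D_{1l}-D_{2l}$ and $D_{1l'}-D_{2l'}$ have the same strict sign.

If $\mathcal MD$ were a line metric, Theorem 1(b) would give $\varepsilon_l\ne\varepsilon_{l'}$ from the first fact and $\varepsilon_l=\varepsilon_{l'}$ from the second. So the test rejects. By (A.5), its power is at least $1-e^{-\ell}-o(1)$. Let $\ell\uparrow\lambda_0$. Since power minus size is at most $\mathrm{TV}(P_0,P_1)$, both limits in (b) follow. ∎

### Appendix A.4: Proofs of Theorem 3 and the corollaries

*Theorem 3.* Insert (A.2) into (2). The $V_i$ cancel, and the criterion equals $2\eta I(j=\tau)+o(\eta)+O(\zeta)$ uniformly in $j$. The hypothesis says that $\zeta=o(\eta)$. ∎

*Corollary 1.* In (C1), take $Y_i$ uniform on $[0,1]$, $\sigma=\max(\epsilon_p,p^{-1/4})$, $\delta=\epsilon_p(1,-1,\dots,1,-1)$ and $\mu=-\delta/2$. Fourth moments are bounded and $\mathrm{Cov}(X_i)=(1+\sigma/2)I_p$. For $j\ne j'$ we have $\mathrm{Cov}(X_{ij}^2,X_{ij'}^2)=\sigma^2/12\to0$. So (A1)–(A3) hold.

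Condition (C2) also holds, and $\eta=\epsilon_p^2=o(\sigma)$. For the distances (1), Theorem 2(a) gives $P_\tau(\tilde\tau=\tau)\le P_0(\tilde\tau=\tau)+o(1)$. Summing over the $n-3$ values of $\tau$ proves the bound.

For the univariate distance, consider the orthogonal map that fixes $(1,\dots,1)$ and negates its orthogonal complement. It preserves the noise law, and also the mean and standard deviation of the entries of any vector. It exchanges $\delta/2$ and $-\delta/2$. The law of $D$ therefore does not depend on $\tau$, and the same bound holds. The last assertion follows from Theorem 3. ∎

*Corollary 2.* Given $\epsilon>0$, approximate the law of $V_1$ within $\epsilon$ in total variation by a step density with compact support in $(0,\infty)$. This changes each of $P_0,P_1$ by at most $n\epsilon$. Theorem 2(a) applies to the new law with $\sigma=1$, because $\eta\le\|\delta\|_\infty^2\to0$. Let $\epsilon\downarrow0$. ∎

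### Appendix A.5: Reduction of the Gaussian model to a planar map

On $\mathbb R^2$ define $\|(u,v)\|_*=a|u|+b|v|$. Put $A=(0,1)$, $B=(1,0)$, $\mathbf 1=(1,1)$ and

$$T(z)=\big(\|z-A\|_*,\ \|z-B\|_*\big).$$

The map $T$ fixes $A$ and $B$, and it is 1-Lipschitz for $\|\cdot\|_*$. Let

$$\Gamma_k(\rho)=\max_{Q\in\{A,B\}}\ \max_{r^2+r'^2\le\rho^2}\big\|T^{k-1}(Q+r\mathbf 1)-T^{k-1}(Q+r'\mathbf 1)\big\|_* .$$

**Lemma 3.** *Under (G1)–(G2), $\hat\tau_k$ succeeds if $\Gamma_k(\rho)<1$ and fails if $\Gamma_k(\rho)>1$. The same holds for $\hat\tau$ with $k=2$.*

*Proof.* Put $\theta=\|\delta\|_2^2$ and $r_i=(\|Z_i\|_2^2-\mathrm{tr}\,\Sigma)/\theta$. The assumptions give

$$\|\Sigma\|_{\rm op}\log n=o(\theta),\qquad \sqrt{\mathrm{tr}\,\Sigma^2}=o(\theta),\qquad \theta=o(\mathrm{tr}\,\Sigma),$$

where the last relation uses $\mathrm{tr}\,\Sigma\ge\mathrm{tr}\,\Sigma^2/\|\Sigma\|_{\rm op}$. In particular $E|r_1|\to0$.

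*The norms.* Expanding the moment generating function of a Gaussian quadratic form gives

$$(\log n)^{-1}\log E\exp(ur_1\log n)\to u^2\rho^2/4\qquad\text{for every } u\in\mathbb R .$$

By the Gärtner–Ellis theorem, $(r_1,r_2)$ satisfies a large deviation principle with speed $\log n$ and rate $(r^2+r'^2)/\rho^2$. Two conclusions hold with probability tending to one.

First, by a union bound, all pairs $(r_{j-1},r_j)$ lie in the disc of radius $\rho+\epsilon$, for any fixed $\epsilon>0$. Second, any fixed open set meeting the disc of radius $\rho$ contains such a pair from each segment. Indeed, the set has probability at least $n^{-1+c}$, and each segment contains order $n$ disjoint, hence independent, consecutive pairs.

*The distances.* For $i\ne l$,

$$\|X_i-X_l\|_2^2=2\,\mathrm{tr}\,\Sigma+\theta(r_i+r_l+\chi_{il})+2\langle\mu_i-\mu_l,Z_i-Z_l\rangle-2\langle Z_i,Z_l\rangle .$$

Here $\max_i|\langle\delta,Z_i\rangle|=O_P\{(\theta\|\Sigma\|_{\rm op}\log n)^{1/2}\}=o_P(\theta)$. Lemma 1 of Laurent and Massart (2000) gives

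$$P\big\{Z_i^T\Sigma Z_i>\mathrm{tr}\,\Sigma^2+2\sqrt{x\,\mathrm{tr}\,\Sigma^4}+2x\|\Sigma\|_{\rm op}^2\big\}\le e^{-x}.$$

Taking $x=2\log n$ shows that $\max_iZ_i^T\Sigma Z_i\le2\,\mathrm{tr}\,\Sigma^2$ with probability tending to one.

Given $Z_i$, the products $\langle Z_i,Z_l\rangle$, $l\ne i$, are independent $N(0,Z_i^T\Sigma Z_i)$ variables. Gaussian concentration and a union bound give

$$\max_{i\neq l}|\langle Z_i,Z_l\rangle|=O_P(\theta),\qquad \max_i\frac1n\sum_{l\ne i}|\langle Z_i,Z_l\rangle|=O_P\big(\sqrt{\mathrm{tr}\,\Sigma^2}\big)=o_P(\theta).$$

Since $\theta=o(\mathrm{tr}\,\Sigma)$, we may linearise the square root:

$$\tilde D_{il}:=\frac{2\sqrt{2\,\mathrm{tr}\,\Sigma}}{\theta}\Big(\|X_i-X_l\|_2-\sqrt{2\,\mathrm{tr}\,\Sigma}\Big)=r_i+r_l+\chi_{il}+e_{il},$$

with $\max_in^{-1}\sum_{l\neq i}|e_{il}|=o_P(1)$. The matrix $\mathcal M\tilde D$ is a positive multiple of $\mathcal MD$, so we may compute the estimators from $\tilde D$.

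*The iteration.* Put $Q_i=A$ in the longer segment and $Q_i=B$ in the other, and let $z_i=Q_i+r_i\mathbf 1$. For $z\in\mathbb R^2$, let $z[l]$ be its first coordinate if $Q_l=A$ and its second otherwise. We show by induction that, for each $k\geq0$,

$$\max_i\frac1n\sum_{l\ne i}\big|(\mathcal M^k\tilde D)_{il}-(T^kz_i)[l]\big|=o_P(1). \tag{A.6}$$

For $k=0$ this holds because $z_i[l]=r_i+\chi_{il}$ and $n^{-1}\sum_l|r_l|=o_P(1)$.

Suppose that (A.6) holds for $k$. The segment proportions converge and $\max_i\|z_i\|_*=O_P(1)$, so the definition of $\mathcal M$ gives

$$\max_{i\ne j}\Big|(\mathcal M^{k+1}\tilde D)_{ij}-\|T^kz_i-T^kz_j\|_*\Big|=o_P(1). \tag{A.7}$$

Now $\|T^kz_l-Q_l\|_*\le|r_l|$ and $\|T^kz_i-Q_l\|_*=(T^{k+1}z_i)[l]$. Hence (A.7) implies (A.6) for $k+1$.

By (A.7), the criterion of $\hat\tau_k$ at $j=\tau$ tends in probability to $\|A-B\|_*=1$. By the two conclusions about $(r_{j-1},r_j)$, its maximum over $j\ne\tau$ tends in probability to $\Gamma_k(\rho)$. Finally, the last term of (3), computed from $\tilde D$, is uniformly $O_P(1/n)$. ∎

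### Appendix A.6: Proof of Theorem 4

Put $\gamma=a-b$ and

$$\psi(r)=a|r-1|+b|r+1|=\max(1-\gamma r,\ r-\gamma,\ \gamma-r).$$

Then $T(A+r\mathbf 1)=(|r|,\psi(r))$ and $T(B-r\mathbf 1)=(\psi(r),|r|)$. Thus $\Gamma_2(\rho)$ is the maximum, over $\omega\in\{a,b\}$ and the disc of radius $\rho$, of

$$F_\omega(r,r')=\omega\big||r|-|r'|\big|+(1-\omega)|\psi(r)-\psi(r')|.$$

By symmetry let $t=|r|\ge t'=|r'|$. We claim that

$$|\psi(r)-\psi(r')|\le\max(\gamma t,\ t-2b)+\gamma t'.$$

If $t'\le1$, this follows from $|\psi(r)-1|\le\max(\gamma t,t-2b)$ and $|\psi(r')-1|=\gamma t'$, and equality holds at $(r,r')=(-t,t')$. If $t'>1$, the left side is at most $t-t'+2\gamma\le t-2b+\gamma t'$.

Consequently

$$F_a\le\max\{(1-2b^2)t,\ t-2b^2\}-(a-b\gamma)t',$$

$$F_b\le\max\{(1-2ab)t,\ t-2ab\}+(2a^2-1)t',$$

with equality at $(-t,t')$ when $t'\le\min(t,1)$. Since $a>b\gamma$, the Cauchy–Schwarz inequality yields

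$$\Gamma_2(\rho)\le\max\Big\{(1-2b^2)\rho,\ \ \rho-2b^2,\ \ \rho\sqrt{(1-2ab)^2+\beta^2},\ \ \rho\sqrt{1+\beta^2}-2ab\Big\}. \tag{A.8}$$

As $(1-2b^2)(1+2b^2)<1$, the right side is below $1$ for $\rho<\rho_2$ and above $1$ for $\rho>\rho_2$.

The terms in (A.8) correspond to $(t,t')$ proportional to $(1,0)$, $(1-2ab,\beta)$ or $(1,\beta)$. Each choice has $t'\le t$. If $\beta=0$, then $t'=0$. If $\beta>0$, then $\rho_2\le1+2b^2<\sqrt2$, so $t'\le\rho/\sqrt2<1$ for $\rho$ slightly above $\rho_2$. In either case (A.8) is an equality for such $\rho$. Since $\Gamma_2$ is nondecreasing, $\Gamma_2(\rho)>1$ for all $\rho>\rho_2$. Lemma 3 completes the proof. ∎

### Appendix A.7: Proof of Theorem 5

*Orbits of $T$.* Every point $(u,v)$ in the range of $T$ has $u,v\ge0$ and $|u-v|\le1$. There are four cases.

1. If $u,v\le1$, then $T(u,v)$ lies on the line segment $[A,B]$. Every point of $[A,B]$ is fixed.

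2. If $u\le1\le v$, the coordinates of $T(u,v)$ are at most $u$ and $1-(a-b)u$ respectively. The image is in case 1.

3. If $u,v\ge1$, put $w=au+bv$. Then $T(u,v)=(w-b,w-a)$, so $w$ decreases by $2ab$.

4. If $v\le1<u$, put $q=(u-1)/v\in(0,1]$. Then $T(u,v)=\big(1+(aq-b)v,\ (aq+b)v\big)$, so $q$ is replaced by

$$q^+=\frac{aq-b}{aq+b}=q-\frac{aq^2-(a-b)q+b}{aq+b}.$$

In case 4 the image remains in case 4 if $q^+>0$, and is in case 1 otherwise. The quadratic in the last display has discriminant $1-8ab$.

If $ab>1/8$, then $q$ decreases at each step by at least a positive amount depending only on $b$. The orbit leaves case 4 in a bounded number of steps.

If $ab\le1/8$, let $q_-\in(0,1)$ be the smaller root of the quadratic. When $q<q_-$, the iterates decrease and there is no fixed point in $[0,q_-)$, so the orbit leaves case 4 in finitely many steps. When $q\ge q_-$, this inequality persists, because $q^+$ is increasing in $q$. The first coordinate then exceeds $1$ forever. After one step $q\le a-b<1$, so $v$ decreases geometrically and the orbit converges to $B$. We call such an orbit *trapped*.

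Every orbit is therefore either trapped or reaches $[A,B]$ in finitely many steps. Moreover $T^{-1}\{A\}=\{A\}$ and $T^{-1}\{B\}=\{B\}$. Hence an orbit starting at $A+r\mathbf 1$ never equals $B$, and one starting at $B+r\mathbf 1$ never equals $A$.

*Part (a).* Let $t>1+2ab(k-1)$. By case 3, the second coordinate of $T^j(B+t\mathbf 1)$ is $t-2ab(j-1)$ for $1\le j\le k$, and the first is at least as large. Thus $\|T^{k-1}(B+t\mathbf 1)-B\|_*>1$. Taking $(r,r')=(\rho,0)$ in the definition of $\Gamma_k$ proves the failure statement.

Now let $b=1/2$ and $\rho<(k+1)/2$. The case $k=2$ is covered by Theorem 4, so let $k\ge3$. By symmetry it suffices to treat $Q=A$. With $t=|r|$ we have $T(A+r\mathbf 1)=(t,\max(t,1))$, and therefore

$$T^{k-1}(A+r\mathbf 1)=\begin{cases}(x,1-x),\quad x=t/2,&t\le1,\\ (y,y),\quad y=\max\{1/2,\ t-(k-2)/2\},&t\ge1.\end{cases}$$

For $t\le\rho$ we have $0\le x\le1/2\le y<3/2$. Two points of the same type are at distance less than $1$. Points of different types are at distance $\max(y-1/2,\,1/2-x)<1$. Hence $\Gamma_k(\rho)<1$.

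*Part (b).* For $|r|\le\rho$, the point $T(Q+r\mathbf 1)$ has $w\le1+\rho$. Its orbit thus leaves case 3 within $1+\rho/(2ab)$ steps. It then reaches $[A,B]$ in a further number of steps bounded in terms of $b$.

So, if $\rho\le2abk-C_b$ for a suitable $C_b$, the set $T^{k-1}\{Q+r\mathbf 1:|r|\le\rho\}$ is a compact subset of $[A,B]$ that misses one endpoint. Its diameter is less than $\|A-B\|_*=1$, which gives $\Gamma_k(\rho)<1$.

*Part (c).* Put $\Lambda=aq_-+b=(1-\sqrt{1-8ab})/2$ and $x_*=\Lambda-2b$, so that $\rho_*=1+x_*$. The fixed point equation gives $q_-=x_*/(x_*+2b)$. Also $x_*>0$ and $x_*+2b\le1/2$. Hence the orbit of $(1+x,\,x+2b)$ is trapped for $x=x_*$, and is not trapped for $-2b^2\le x<x_*$.

If $|r|\le1$, then $T(A+r\mathbf 1)$ has first coordinate at most $1$, so its orbit is not trapped. For $t>1$, direct calculation gives

$$T(A+t\mathbf 1)=(1+x,\,x+2b)\quad\text{with } x=t-1,$$

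$$T^2(A-t\mathbf 1)=(1+x,\,x+2b)\quad\text{with } x=t-1-2b^2 .$$

The orbit of $A+\rho_*\mathbf 1$ is thus trapped from the first step. For every $k\ge1$, the distance $\|T^{k-1}(A+\rho_*\mathbf 1)-A\|_*$ is the first coordinate of $T^k(A+\rho_*\mathbf 1)$, and so exceeds $1$. Hence $\Gamma_k(\rho)>1$ whenever $\rho\ge\rho_*$.

Finally let $\rho<\rho_*$. Then no orbit starting at $A+r\mathbf 1$ with $|r|\le\rho$ is trapped. The maps $T^k$ are 1-Lipschitz and converge pointwise, so they converge uniformly on compact sets to a continuous map $T^\infty$ with values in $[A,B]$. The image under $T^\infty$ of $\{A+r\mathbf 1:|r|\le\rho\}$ misses $B$, and that of $\{B+r\mathbf 1:|r|\le\rho\}$ misses $A$. Both images are compact and so have diameter less than $1$. Therefore $\Gamma_k(\rho)<1$ for all large $k$. In each part, Lemma 3 gives the stated conclusion. ∎
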